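# Sharp High-Probability Sample Complexity for Labeling Safe and Unsafe Regions in Two Tours

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent that must label each of $m$ regions as safe or unsafe from binary observations. We ask how many samples it needs in order to stop with all labels correct, with probability $1-\delta$. The bound of Raghavan and Johansson contains a mixing time, a factor $\ln(2m/\delta)$ and an unspecified constant, and it assumes a burn-in condition. We give an algorithm that makes two tours of the regions and needs $T(p)\ln(1/\delta)$ samples plus a lower-order remainder. The constant $T(p)$ is explicit, and the remainder is bounded uniformly in all parameters. No mixing assumption is used, $\ln m$ is replaced by an entropy, and the iterated-logarithm cost of unknown gaps is paid for one region only. No algorithm can lower $T(p)$ in one environment without exceeding it in another. We also show that the entropy term, the iterated logarithm and the second tour are all needed.

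**Keywords:** Safety of Autonomous Systems, Thresholding Bandits, Sequential Experiment Design

## 1. Introduction

An autonomous system often has to find out which parts of its environment are safe before it begins a task. The time available for this survey is limited. A useful guarantee is therefore a deadline by which the survey is, with high probability, both finished and correct.

Raghavan and Johansson (2026) model this problem with $m$ regions that have unknown Bernoulli safety parameters $p_\ell$. Their agent follows a Markov chain that is redesigned whenever a region is labeled. Under ergodicity and burn-in assumptions, their Theorem 5 bounds the deadline in terms of mixing times and occupancies. Their Corollary 6 turns this into the explicit order
$$\tau_{\rm mix}\sum_\ell\beta_\ell^{-2}\ln(2m/\delta),\qquad\text{where }\beta_\ell\le|p_\ell-\tfrac12|.$$

The labeling task is a thresholding bandit problem (Chen et al., 2014; Locatelli et al., 2016). Write $h_\ell=(p_\ell-\frac12)^{-2}$, $H=\sum_\ell h_\ell$ and $h_*=\max_\ell h_\ell$. The confidence sequences of Jamieson et al. (2014) and a union bound give the deadline $O(\sum_\ell h_\ell(\ln(m/\delta)+\ln\ln h_\ell))$. Jamieson and Jain (2018) refine the union bound in a related problem without a stopping rule. Sharp constants are known for the *expected* number of samples as $\delta\to0$ (Garivier and Kaufmann, 2016; Degenne et al., 2019), but an expectation does not determine a $(1-\delta)$-quantile.

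Related questions have been studied for best-arm identification. Balagopalan et al. (2025) control the tail of the stopping time up to logarithmic factors. Chen and Li (2016) proposed sharing the error probability in proportion to difficulty, which leads to an entropy term. Their conjectured bound, with an entropy and a single iterated logarithm, was proved in expectation and up to constants by Aronow et al. (2026); see also Yao et al. (2026). For two simple hypotheses, Lalitha and Javidi (2016) determine the trade-off between errors and missed deadlines.

We consider the deadline for the labeling task. With $L=\ln(1/\delta)$, our main result is that
$$T(p)\,L+C\Big(H\sqrt L\ln L+\sum_\ell h_\ell\ln\frac H{h_\ell}+h_*\ln\ln h_*\Big)$$
samples suffice, where $C$ is an absolute constant. The function $T$ is defined in (1) and is strictly larger than the optimal constant for the expectation. It cannot be replaced by any smaller function of $p$. To our knowledge, this is the first unimprovable leading constant for the high-probability sample complexity of this task.

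Section 2 states the problem. Section 3 computes $T(p)$ and describes the algorithm. Section 4 proves the upper and lower bounds and compares them with earlier ones. Section 5 lists what remains open.

## 2. Problem Formulation

Subsection 2.1 fixes the model and the notation. Subsection 2.2 introduces the constant $T(p)$ and the two problems we solve.

### 2.1. Model

The regions have centers $\bar x_1,\dots,\bar x_m$. At time $n$ the agent selects a center $X_n$, using its past observations and internal randomness. If $X_n=\bar x_\ell$, it observes a fresh $Y_n\sim\text{Bernoulli}(p_\ell)$. The environment $p$ belongs to $\mathcal P=((0,1)\setminus\{\frac12\})^m$. The correct label of center $\ell$ is `SAFE` if $p_\ell>\frac12$ and `UNSAFE` otherwise, and its *gap* is $|p_\ell-\frac12|$. Let $N_{n,\ell}$ be the number of samples taken at center $\ell$ up to time $n$. An algorithm returns its labels at a stopping time $\tau$. Throughout, $0<\delta\le1/10$.

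**Definition 1** *An algorithm is $\delta$-correct if $\mathbb P_p(\tau<\infty,\text{ some label is wrong})\le\delta$ for all $p\in\mathcal P$. Its sample complexity is*
$$n_\delta(p)=\inf\{n:\ \mathbb P_p(\tau\le n,\text{ all labels are correct})\ge1-\delta\}.$$

An algorithm with finite sample complexity at every $p$ is automatically $\delta$-correct. We keep the notation $h_\ell,H,h_*,L$ and put $\mathcal E=\sum_\ell h_\ell\ln(H/h_\ell)$, so that $\mathcal E\le H\ln m$. The letter $C$ denotes absolute constants whose value may change from line to line.

Let $d(x,y)$ be the Bernoulli relative entropy and $I(x)=d(x,\frac12)$. We use two standard facts.

- The bounds $2(x-y)^2\le d(x,y)\le(x-y)^2/(y(1-y))$ hold. In particular, $2/h_\ell\le I(p_\ell)\le4/h_\ell$.
- By Ville's inequality, a nonnegative martingale started at $1$ ever reaches $e^t$ with probability at most $e^{-t}$.

### 2.2. Problem Description

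The following rough calculation motivates the constant. If the observations at center $\ell$ have frequency $q_\ell$, about $L/I(q_\ell)$ of them are needed to certify a label. Under $p$, this happens at all centers with probability about $\delta^{\sum_\ell d(q_\ell,p_\ell)/I(q_\ell)}$. A deadline should allow for every $q$ for which this probability exceeds $\delta$.

**Problem 1** *Compute*
$$T(p)=\sup\Big\{\sum_\ell\frac1{I(q_\ell)}:\ q\in\mathcal P,\ \sum_\ell\frac{d(q_\ell,p_\ell)}{I(q_\ell)}\le1\Big\}.\tag{1}$$

The choice $q=p$ gives $T_0(p)=\sum_\ell1/I(p_\ell)$, the optimal constant for the expected number of samples.

**Problem 2** *Find an algorithm for which $n_\delta(p)$ is at most $T(p)L$ plus a lower-order remainder that is controlled uniformly in $m$ and $p$. Determine whether this bound can be lowered.*

## 3. Algorithm

We first solve Problem 1 and then describe the algorithm.

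For $x\in(0,1)\setminus\{\frac12\}$ and $s\ge0$, define $x^{(s)}$ by $\operatorname{logit}x^{(s)}=(\operatorname{logit}x)/(1+s)$, and let
$$\varphi_x(s)=s\ln2-(1+s)\ln\big(x^{1/(1+s)}+(1-x)^{1/(1+s)}\big).$$
This is the function $E_0$ of Gallager (1965) for a binary symmetric channel. Expanding the relative entropies gives
$$d(y,x)+sI(y)=\varphi_x(s)+(1+s)\,d(y,x^{(s)}),\qquad y\in[0,1].\tag{2}$$
With $u=\frac12|\operatorname{logit}x|$, we also have
$$\varphi_x(s)=\ln\cosh u-(1+s)\ln\cosh\frac u{1+s}=\int_0^u\Big(\tanh t-\tanh\frac t{1+s}\Big)dt.$$
Hence $\varphi_x(s)$ increases strictly in $s$, from $0$ to $d(\frac12,x)$. For $s>0$ it also increases strictly with the gap of $x$. As a function of $s/(1+s)$, the integral is convex, vanishes at $0$, and has slope $u\tanh u-\ln\cosh u=I(x)$ there. Therefore
$$\frac{1+s}{s}\,\varphi_x(s)\ \text{ is nondecreasing in $s$ and at least }I(x).\tag{3}$$

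Call a pair $(p,q)$ *matched* if there are $\theta,s_1,\dots,s_m>0$ such that
$$q_\ell=p_\ell^{(s_\ell)}\ \text{ and }\ \varphi_{p_\ell}(s_\ell)=\theta\ \text{ for all }\ell,\qquad\sum_\ell\frac{d(q_\ell,p_\ell)}{I(q_\ell)}=1.\tag{4}$$

**Proposition 2**

*(a) For every $p\in\mathcal P$ there is a matched pair $(p,q)$. The same holds for every $q\in\mathcal P$.*

*(b) For a matched pair, $s_\ell/\theta\le2h_\ell$ and*
$$T_0(p)<T(p)=\sum_\ell\frac1{I(q_\ell)}=\frac{1+\sum_\ell s_\ell}\theta\le\frac{H+2(\sum_\ell h_\ell^2)^{1/2}+h_*}2\le2H.$$

*(c) If every gap of $p'$ is larger than the corresponding gap of $p$, then $T(p')<T(p)$.*

**Proof** (a) Fix $p$. For $0<\theta<\min_\ell d(\frac12,p_\ell)$, the first two conditions in (4) determine $s_\ell$ and $q_\ell$ continuously. The sum in (4) tends to $0$ at the left end of this interval. It tends to $\infty$ at the right end, where some $q_\ell\to\frac12$. So it takes the value $1$.

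Now fix $q$, and define $p_\ell(s)$ by $\operatorname{logit}p_\ell(s)=(1+s)\operatorname{logit}q_\ell$. By (2), $\varphi_{p_\ell(s)}(s)=d(q_\ell,p_\ell(s))+sI(q_\ell)$, which increases continuously from $0$ to $\infty$. Thus each $\theta>0$ determines $s_\ell$ and $p_\ell$ continuously, and the sum in (4) again runs from $0$ to $\infty$.

(b) Suppose that $0<\theta\le\min_\ell\varphi_{p_\ell}(s_\ell)$ and that $y$ is feasible in (1). By (2), $\theta\le d(y_\ell,p_\ell)+s_\ell I(y_\ell)$. Dividing by $I(y_\ell)$ and summing gives
$$T(p)\le\Big(1+\sum_\ell s_\ell\Big)\Big/\theta.\tag{5}$$
For a matched pair, $y=q$ gives equality throughout. Each $q_\ell$ is closer to $\frac12$ than $p_\ell$, so $T(p)>T_0(p)$.

Put $a_\ell=(d(q_\ell,p_\ell)/I(q_\ell))^{1/2}$, so that $\sum_\ell a_\ell^2=1$. Then
$$|p_\ell-\tfrac12|\le|p_\ell-q_\ell|+|q_\ell-\tfrac12|\le(1+a_\ell)\sqrt{I(q_\ell)/2}.$$
Hence $s_\ell/\theta\le1/I(q_\ell)\le h_\ell(1+a_\ell)^2/2\le2h_\ell$. Summing and applying Cauchy–Schwarz gives the upper bounds on $T(p)$.

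(c) Keep the $s_\ell$ and $\theta$ belonging to $p$. Then $\min_\ell\varphi_{p'_\ell}(s_\ell)>\theta$, and the claim follows from (5) applied to $p'$. ■

Thus $T(p)$ is found by a one-dimensional search over $\theta$. The algorithm does not need to compute it. For integers $k$, let
$$g(k)=3|k|\quad(k<0),\qquad g(k)=4\ln(1+k)\quad(k\ge0).$$
A *visit with parameters $(b,R)$* samples one center repeatedly. It ends at the first $N\ge1$ such that
$$N\,I(\hat p_N)\ge b+g\big(\lfloor\log_2(N/R)\rfloor\big),\tag{6}$$
where $\hat p_N$ is the mean of the first $N$ observations of this visit.

---

**Algorithm 1** Two-Tour Labeling of `SAFE` and `UNSAFE` Regions

**Require:** $\delta$. Set $b_\delta=L+\ln(1+L)+9$ and $R=1$.

1. *First tour.* For $\ell=1,\dots,m$: visit $\bar x_\ell$ with parameters $(6,R)$, and add the length of the visit to $R$.
2. *Second tour.* For $\ell=1,\dots,m$: visit $\bar x_\ell$ with parameters $(b_\delta,R)$, and add the length of the visit to $R$. Label $\bar x_\ell$ `SAFE` if the mean of this visit exceeds $\frac12$, and `UNSAFE` otherwise.

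**return** the labels.

---

The first tour serves only to advance the clock $R$. A visit that is short compared with $R$ must meet a higher threshold, and so it uses a smaller share of the error probability. Thresholds containing the logarithm of a horizon divided by a sample count go back to Lai (1987). Here the elapsed time takes the place of the horizon.

## 4. Analysis

We prove correctness first, then the sample complexity bound, and then the lower bounds. The first lemma uses the peeling method, as in Garivier and Cappé (2011).

**Lemma 3** *Consider a visit with parameters $b\ge1$ and $R\ge1$ to a center with parameter $x$. Let $h=(x-\frac12)^{-2}\in(4,\infty]$ and $\epsilon(b)=(b+1)e^{1-b}$.*

*(a) If $x\le\frac12$, the visit ends with a mean above $\frac12$ with probability at most $2\epsilon(b)\min\{1,h/R\}$. The symmetric statement holds for $x\ge\frac12$.*

*(b) If $b=6$ and $x\ne\frac12$, the visit is longer than $h/32$ with probability at least $\frac12$.*

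**Proof** (a) Fix $k$ and put $y=b+g(k)$. Split $[2^kR,2^{k+1}R)$ into $\lceil y\rceil$ intervals $[n_0,n_1)$ of equal length. Each satisfies $n_1/n_0\le1+1/y$.

Suppose that the visit ends at some $N\in[n_0,n_1)$ with $\hat p_N>\frac12$. Then $\hat p_N\ge z$, where $z\in(\frac12,1)$ solves $I(z)=y/n_1$. If there is no such $z$, the event is empty. On this event, the likelihood ratio of $z$ against $x$ at time $N$ is at least $e^{n_0d(z,x)}$. Since $z\ge\frac12\ge x$, we have $d(z,x)\ge I(z)+d(\frac12,x)$, and so
$$n_0\,d(z,x)\ge y-1+2^{k+1}R/h.$$
Also, $(y+1)e^{1-y}\le\epsilon(b)(1+g(k)/2)e^{-g(k)}\le\epsilon(b)e^{-g(k)/2}$. By Ville's inequality and a union bound, the probability in question is at most
$$\epsilon(b)\sum_{k\in\mathbb Z}e^{-g(k)/2}\exp(-2^{k+1}R/h).$$
The factor $e^{-g(k)/2}$ is at most $4^k$ for $k<0$ and equals $(1+k)^{-2}$ for $k\ge0$. The sum is therefore at most $\frac13+\frac{\pi^2}6<2$. Using $e^{-t}\le1/t$, it is also at most $\frac32h/R$.

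(b) By (a), a visit to a center with parameter $\frac12$ ever ends with probability at most $4\epsilon(6)<\frac14$. The laws of $\lfloor h/32\rfloor$ observations under $x$ and under $\frac12$ have relative entropy at most $\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$. ■

The threshold $b_\delta$ does not depend on $m$. The next proof shows that the error probabilities nevertheless add up to at most $\delta/2$.

**Proposition 4** *For every $p\in\mathcal P$, Algorithm 1 stops almost surely and returns a wrong label with probability at most $\delta/2$.*

**Proof** The left side of (6) grows linearly almost surely, while the right side is $o(N)$. So every visit ends.

By Lemma 3(b), conditionally on the past, the first visit to center $\ell$ is longer than $h_\ell/32$ with probability at least $\frac12$. Thinning these events with independent randomness gives independent fair bits $\xi_\ell$ such that $\xi_\ell=1$ implies the $\ell$th event. Put $W=\sum_jh_j\xi_j$. During the second tour $R\ge W/32$, and hence
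$$\min\Big\{1,\frac{h_\ell}R\Big\}\le\frac{33h_\ell}{h_\ell+W}\le\frac{33h_\ell}{h_\ell+\sum_{j\ne\ell}h_j\xi_j}.$$
The last expression has expectation $66\,\mathbb E[h_\ell\xi_\ell/W]$, with the convention $0/0=0$. These expectations sum to at most $66$. By Lemma 3(a), the error probability is at most
$$132\,\epsilon(b_\delta)\le1320\,e^{-8}\delta<\delta/2.\qquad■$$

**Theorem 5 (Two-tour labeling)** *There is an absolute constant $C$ such that, for all $m$, all $p\in\mathcal P$ and all $\delta\le1/10$, Algorithm 1 satisfies*
$$n_\delta(p)\le T(p)\,L+C\big(H\sqrt L\ln L+\mathcal E+h_*\ln\ln h_*\big).$$

**Proof** Write $B$ for the expression in parentheses. Take $\theta$ and $s_\ell$ from (4), and set
$$\eta=L^{-1/2},\qquad s'_\ell=s_\ell+\eta,\qquad\theta_\ell=\varphi_{p_\ell}(s'_\ell),\qquad A_\ell=s'_\ell/\theta_\ell.$$
By (3) and Proposition 2(b),
$$\theta_\ell\ge\max\{\theta,\ \eta/h_\ell\},\qquad A_\ell\le(1+\eta)s_\ell/\theta\le4h_\ell.\tag{7}$$

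*Step 1: one visit.* Number the visits $v=1,\dots,2m$, and give each its own infinite sequence of observations. Let visit $v$ have center $\ell=\ell(v)$, parameters $(b_v,R_v)$ and length $M_v+1$. On its sequence, define
$$D_v=\sup_{N\ge0}N\big(\theta_\ell-s'_\ell I(\hat p_N)\big),$$
where the term $N=0$ is zero. The $D_v$ are independent.

Let $r=p_\ell^{(s'_\ell)}$. By (2), the $N$th term is at most $N(d(\hat p_N,p_\ell)-d(\hat p_N,r))$. This is the log-likelihood ratio of $r$ against $p_\ell$, so Ville's inequality gives $\mathbb P_p(D_v>t)\le e^{-t}$.

If $M_v\ge1$, then (6) fails at $N=M_v$. With $k_v=\lfloor\log_2(M_v/R_v)\rfloor$, it follows that
$$M_v\le A_\ell\big(b_v+g(k_v)\big)+D_v/\theta_\ell.\tag{8}$$

*Step 2: the thresholds.* Let $v_*$ be the last visit with $R_v\le h_*$. The visits before $v_*$ use at most $h_*$ samples in total. The visits with $M_v\le h_{\ell(v)}$ use at most $2H+2m$ samples.

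Every remaining visit has $v\ge v_*$, $h_\ell<M_v\le\tau$ and $R_v\le\tau$. There are three cases.

- If $k_v<0$, then $g(k_v)\le3+3\log_2(\tau/h_\ell)$.
- If $k_v\ge0$ and $v>v_*$, then $R_v>h_\ell$, so $g(k_v)\le4k_v\le4\log_2(\tau/h_\ell)$.
- If $k_v\ge0$ and $v=v_*$, then $k_v\le\log_2\tau$, so $g(k_v)\le4\ln(1+\log_2h_*)+4\log_2(\tau/h_\ell)$.

The iterated logarithm thus occurs in at most one visit. Now use $\ln(\tau/h_\ell)\le\ln(H/h_\ell)+\ln(1+\tau/H)$, and sum (8) with the help of (7):
$$\tau\le(1+\eta)\frac{\sum_\ell s_\ell}\theta L+\sum_v\frac{D_v}{\theta_{\ell(v)}}+C\big(B+H\ln(1+\tau/H)\big).\tag{9}$$

*Step 3: the fluctuations.* For $0\le x\le1/(1+\eta)$, the tail bound on $D_v$ and the convexity of $-\ln(1-x)$ give
$$\ln\mathbb E\,e^{xD_v}\le-\ln(1-x)\le2x\ln(1+1/\eta).$$
Apply this with $x=\lambda/\theta_{\ell(v)}$, where $\lambda=\theta/(1+\eta)$. By Chernoff's bound and (7), with probability at least $1-\delta/2$,
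$$\sum_v\frac{D_v}{\theta_{\ell(v)}}\le(1+\eta)\frac{L+\ln2}\theta+\frac{4H}\eta\ln\Big(1+\frac1\eta\Big).$$
Insert this in (9), and recall that $(1+\sum_\ell s_\ell)/\theta=T(p)\le2H$. We obtain
$$\tau\le T(p)L+C\big(B+H\ln(1+\tau/H)\big).\tag{10}$$
The function $C\ln(1+t)-t/2$ is bounded above, so (10) implies $\tau\le C(HL+B)$. Consequently,
$$H\ln(1+\tau/H)\le H\ln(1+CL)+CB\le CB.$$
Substituting this back into (10) and applying Proposition 4 proves the theorem. ■

**Corollary 6** *Algorithm 1 satisfies*
$$n_\delta(p)\le C\Big(\sum_\ell h_\ell\ln\frac H{h_\ell\,\delta}+h_*\ln\ln h_*\Big).\tag{11}$$
*This bound and Theorem 5 also hold for the total number of steps if, at each step, the agent can only stay in place or cross one edge of a known connected undirected graph on the centers.*

**Proof** Inequality (11) follows from $T(p)\le2H$ and $\sqrt L\ln L\le L$. On a graph, order the centers by a depth-first traversal of a spanning tree, and ignore the observations made in transit. The two tours then add at most $4m\le H$ steps. ■

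We now turn to the leading constant. A *family* consists of one $\delta$-correct algorithm for each $\delta$, and all limits are taken as $\delta\to0$. The next lemma is a form of the change-of-measure argument of Lai and Robbins (1985).

**Lemma 7** *Fix $p,q\in\mathcal P$ and $\rho<1$, and let $\delta\to0$ along a sequence. For each $\delta$, let $\sigma$ be a stopping time and let $F\subset\{\sigma<\infty\}$ be an event determined at time $\sigma$. Suppose that $\sum_\ell N_{\sigma,\ell}\,d(q_\ell,p_\ell)\le\rho L$ on $F$ and that $\liminf\mathbb P_q(F)>0$. Then $\mathbb P_p(F)>\delta$ eventually.*

**Proof** Realize the observations at each center as an i.i.d. sequence. On $F$, each center with $q_\ell\ne p_\ell$ has been sampled $O(L)$ times. Apply Kolmogorov's maximal inequality to the centered log-likelihood ratio of each such sequence. It shows that, on $F$ and outside an event of $\mathbb P_q$-probability $o(1)$, the log-likelihood ratio of $q$ against $p$ at time $\sigma$ is at most $\rho L+L^{2/3}$. Hence
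$$\mathbb P_p(F)\ge e^{-\rho L-L^{2/3}}\big(\mathbb P_q(F)-o(1)\big),$$
which eventually exceeds $e^{-L}=\delta$. ■

**Theorem 8 (The constant cannot be lowered)** *A family satisfies $\liminf n_\delta(p)/L\ge T(p)$ at $p\in\mathcal P$ under any one of the following conditions.*

*(a) $\limsup n_\delta(q)/L\le T(q)$ for all $q\in\mathcal P$.*

*(b) The family is optimal in expectation: $\limsup\mathbb E_q[\tau]/L\le T_0(q)$ for all $q\in\mathcal P$.*

*(c) All gaps of $p$ are equal.*

By (a), if $f\le T$ and some family has $n_\delta(p)\le(f(p)+o(1))L$ for every $p$, then $f=T$.

**Proof** *Step 1: necessary sample counts.* We claim that for all $q$, $\ell$ and $\varepsilon\in(0,1)$,
$$\mathbb P_q\big(\tau<\infty,\ N_{\tau,\ell}\le(1-\varepsilon)L/I(q_\ell)\big)\to0.\tag{12}$$
Suppose not, and let $F$ be the intersection of this event with the event that the labels are correct for $q$. Then $\mathbb P_q(F)$ is bounded below along a sequence. Replace $q_\ell$ by a value $x$ on the other side of $\frac12$ with $(1-\varepsilon)d(q_\ell,x)<I(q_\ell)$. By Lemma 7, the error probability in the new environment eventually exceeds $\delta$, a contradiction.

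*Step 2: no center is oversampled.* We claim that under (a) or (b), for every $q$, we have $\mathbb P_q(\tau<\infty)\to1$ and
$$N_{\tau,\ell}/L\to1/I(q_\ell)\quad\text{in $\mathbb P_q$-probability, for all }\ell.\tag{13}$$
Under (b), the bound on the mean and (12) force $\tau/L\to T_0(q)$ in probability. Together with (12), this gives (13).

Assume (a), and by symmetry take all $q_\ell>\frac12$. Eventually $\mathbb P_q(\tau\le(T(q)+1)L)\ge1-\delta$. So the laws of the vector $(N_{\tau,\ell}/L)_\ell$, set to zero when $\tau=\infty$, are tight. Let $a$ be a point in the support of a subsequential limit. By (12), $a_\ell\ge1/I(q_\ell)$ for all $\ell$. It suffices to show that none of these inequalities is strict, so suppose that one is.

Define $q'_\ell\in(\frac12,q_\ell]$ by $I(q'_\ell)=1/a_\ell$. By Proposition 2, there is a matched pair $(p',q')$, and
$$T(p')=\sum_\ell a_\ell,\qquad\sum_\ell a_\ell\,d(q'_\ell,p'_\ell)=1.$$
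Put $p''_\ell=\max\{p'_\ell,q_\ell\}$. Then $d(q_\ell,p''_\ell)\le d(q'_\ell,p'_\ell)$, with strict inequality whenever $q'_\ell<q_\ell$. Raise every coordinate of $p''$ slightly. By continuity and Proposition 2(c), this gives $r\in\mathcal P$ with
$$\sum_\ell a_\ell\,d(q_\ell,r_\ell)<1,\qquad T(r)<\sum_\ell a_\ell.$$

Let $F$ be the event that $\tau<\infty$ and $(N_{\tau,\ell}/L)_\ell$ lies in a small open neighborhood of $a$. Along the subsequence, $\liminf\mathbb P_q(F)>0$. If the neighborhood is small enough, Lemma 7 applies to $r$ and $q$, and on $F$ we have $\tau>(T(r)+\varepsilon)L$ for some fixed $\varepsilon>0$. Thus $\mathbb P_r(\tau>(T(r)+\varepsilon)L)>\delta$ eventually along the subsequence. This contradicts (a) at $r$ and proves (13).

*Step 3: conclusion.* Let $(p,q)$ be matched, and fix a small $\varepsilon>0$.

Under (a) or (b), move $q$ slightly toward $p$, so that
$$\sum_\ell\frac{d(q_\ell,p_\ell)}{I(q_\ell)}<1,\qquad\sum_\ell\frac1{I(q_\ell)}>T(p)-\varepsilon.$$
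By (13) and Lemma 7, $\mathbb P_p(\tau>(T(p)-\varepsilon)L)>\delta$ eventually.

Under (c), all $s_\ell$ in (4) are equal, so $d(q_\ell,p_\ell)=1/T(p)$ for every $\ell$. Take $\sigma=\lfloor(1-\varepsilon)T(p)L\rfloor$ and $F=\{\tau>\sigma\}$. By (12), $\mathbb P_q(F)\to1$. Lemma 7 gives $\mathbb P_p(\tau>\sigma)>\delta$ eventually.

In all three cases the claim follows by letting $\varepsilon\to0$. ■

One might hope for a family that is best in every environment. The next result rules this out in general, and shows that Theorem 8 needs some condition. Analogous statements are known for fixed-budget identification, where a uniformly best algorithm may not exist (Degenne, 2023) but unimprovable ones do (Wang et al., 2024).

**Proposition 9** *There are $m$, $p\in\mathcal P$ and a family with $\limsup n_\delta(p)/L<T(p)$. For this $m$, no family minimizes $\limsup n_\delta(q)/L$ at all $q\in\mathcal P$ simultaneously.*

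**Proof** Let $p_1=3/4$. Let $(p_1,q_1)$ be matched in the one-center problem, and put $T_1=1/I(q_1)$. Choose the following constants, in order:

- $z,z'$ with $q_1<z<z'<p_1$, and $a$ with $1/I(z)<a<T_1$;
- $a'\ge a$ with $a'd(z',p_1)>1$, and $\kappa=\min\{\frac12,\,a(z'-z)^2/2\}$;
- an integer $M$ with $\kappa M/\ln2\ge a'$, and $m=M+1$;
- $c>1/\ln2$ with $a+Mc<T_1+M/\ln2$, and $y\in(\frac12,1)$ with $cI(y)>1$;
- $p_2=\dots=p_m\in(y,1)$ with $(1-\kappa)c\,d(y,p_2)>1$.

The point $(q_1,p_2,\dots,p_m)$ is feasible in (1), so $T(p)\ge T_1+M/\ln2>a+Mc$.

A *check* $(t,x)$ at a center draws $\lceil tL\rceil$ fresh samples and passes if their mean is at least $x$. The algorithm first runs check $(a,z)$ at center 1.

- If it passes, the algorithm runs check $(c,y)$ at each other center.
- If it fails, the algorithm runs check $(a',z')$ at center 1 and check $((1-\kappa)c,y)$ at each other center.

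If every check after the first passes, all centers are labeled `SAFE`. Otherwise Algorithm 1 is run afresh.

Consider a wrong label produced by the checks, in an arbitrary environment. If center 1 is unsafe, Chernoff's bound shows that this has probability at most $\delta^{aI(z)}+\delta^{a'I(z')}$. If another center is unsafe, the first branch contributes at most $\delta^{cI(y)}$. In the second branch, center 1 must fail its first check and pass its second. Whatever its parameter, Hoeffding's inequality bounds the probability of one of these two events by $\delta^\kappa$. So the second branch contributes at most $\delta^{\kappa+(1-\kappa)cI(y)}$.

All four exponents exceed $1$. By Proposition 4, the algorithm is $\delta$-correct for all small $\delta$. For the other values of $\delta$ we use Algorithm 1.

Under $p$, all checks after the first pass with probability $1-o(\delta)$. Since $a'\le\kappa Mc$, both branches use at most $(a+Mc)L+O(1)$ samples. This proves the first claim.

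A family that was best everywhere would satisfy condition (a) of Theorem 8, by Theorem 5. It would then be worse at $p$ than the family just constructed. ■

We next show that the other features of Theorem 5 are needed. Part (b) below is a high-probability version of a phenomenon found by Farrell (1964).

**Proposition 10**

*(a) Fix any gaps that are at most $\frac14$, and any algorithm. Some $p$ with these gaps has $n_\delta(p)\ge(HL+\mathcal E)/C$.*

*(b) For $m=1$, every $\delta$-correct algorithm has $\limsup_{p\to1/2}n_\delta(p)/(h_*\ln\ln h_*)\ge1/20$.*

*(c) Let $\delta=1/10$. For no constant $C$ can (11) hold for all $m$ and $p$ with algorithms that sample the centers in the order $1,\dots,m$ and never return to an earlier one.*

**Proof** (a) Let $n$ be an integer with $n\ge n_\delta(p)$ for all $2^m$ environments that have the given gaps. Draw $p$ uniformly from these environments, and run the algorithm until $\sigma=\min\{\tau,n\}$. Let $\lambda_\ell$ be the log-likelihood ratio of $p_\ell$ against $1-p_\ell$ for the observations at center $\ell$. Wald's identity and Ville's inequality give
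$$\mathbb E\lambda_\ell=d(p_\ell,1-p_\ell)\,\mathbb EN_{\sigma,\ell}\le\frac{22}{h_\ell}\mathbb EN_{\sigma,\ell},\qquad\mathbb E\lambda_\ell^+\le\mathbb E\lambda_\ell+1.\tag{14}$$
Consider the event that the algorithm stops by time $n$ with the labels of $p$. It has probability at least $1-\delta$ under $p$, and at most $\delta$ when $p_\ell$ is replaced by $1-p_\ell$. By data processing, $\mathbb E\lambda_\ell\ge d(1-\delta,\delta)\ge L/2$. Hence $22n\ge HL/2\ge H$.

The posterior probability of the true labels is $\prod_\ell(1+e^{-\lambda_\ell})^{-1}$. The posterior probability of the returned labels, taken to be $0$ if $\tau>n$, has mean at least $1-\delta$. It is therefore below $\frac12$ with probability at most $2\delta$. So with probability at least $1-3\delta$ the true labels have posterior probability at least $\frac12$, and
$$\mathbb P\Big(\sum_\ell e^{-\lambda_\ell}\le1\Big)\ge0.7.\tag{15}$$
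On this event, Jensen's inequality gives $\sum_\ell h_\ell\lambda_\ell\ge\mathcal E$. By (14), $0.7\,\mathcal E\le22n+H\le44n$.

(b) Suppose not. Put $w_k=e^{k^2}$, $x_k=\frac12+w_k^{-1/2}$ and $F_k=\{w_k/32<\tau\le w_k(\ln k)/10\}$. For large $k$ these events are disjoint.

By $\delta$-correctness and continuity in the parameter, $\mathbb P_{1/2}(\tau\le n)\le2\delta$ for every $n$. The total variation bound in the proof of Lemma 3(b) then gives $\mathbb P_{x_k}(F_k)\ge1-3\delta-\frac14\ge0.45$ for large $k$. The observations that determine $F_k$ have relative entropy at most $0.4\ln k$ under $x_k$ against $\frac12$. By data processing,
$$0.45\ln\frac1{\mathbb P_{1/2}(F_k)}-\ln2\le0.4\ln k.$$
Thus $\sum_k\mathbb P_{1/2}(F_k)=\infty$, which is impossible for disjoint events.

(c) Suppose that (11) holds. In this part, constants may depend on the constant in (11). For a large integer $r$, split the centers into $K=2^{r^2}$ consecutive blocks of size $r$, so that $m=rK$. Give the centers of block $k$ the value $h_\ell=w_k:=4^km^2$, and draw their labels uniformly as in (a).

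Fix $k$, and change the parameters of all later blocks to $3/4$. The modified environment has
$$H\le2rw_k,\qquad\mathcal E\le Crw_k\ln r,\qquad\ln\ln h_*\le Cr^2.$$
Its sample complexity is therefore at most $n_k=\lceil Cr^2w_k\rceil$. The algorithm cannot see the modification before it leaves block $k$. Hence, in the original environment too, with probability at least $0.9$ it takes no sample from block $k$ after time $n_k$.

Use the notation of (a) with $n=n_K$, and apply (14) at time $\min\{\tau,n_k\}$. At that time, the positive parts of the $r$ log-likelihood ratios in block $k$ have total expectation at most $Cr^2$. By Markov's inequality, with probability at least $0.8$, block $k$ contains a center whose final ratio satisfies $\lambda_\ell\le Cr$.

By Markov's inequality again, with probability at least $0.6$ this holds for at least $K/2$ blocks. In that case $\sum_\ell e^{-\lambda_\ell}\ge2^{r^2-1}e^{-Cr}>1$ for large $r$. This contradicts (15). ■

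Table 1 compares Theorem 5 with the earlier guarantees.

| Method | Assumptions | Sample complexity $n_\delta(p)$ |
|---|---|---|
| Raghavan and Johansson (2026) | mixing, burn-in, phase weights | $O\big(\tau_{\rm mix}\sum_\ell\beta_\ell^{-2}\ln(2m/\delta)\big)$ |
| Confidence sequences with a union bound | none | $O\big(HL+H\ln m+\sum_\ell h_\ell\ln\ln h_\ell\big)$ |
| Any family optimal in expectation | none | at least $(T(p)-o(1))L$, by Theorem 8 |
| Algorithm 1 | none | at most $T(p)L+O\big(H\sqrt L\ln L+\mathcal E+h_*\ln\ln h_*\big)$ |

Table 1: High-probability guarantees for the labeling task.

The sum in (11) never exceeds $\sum_\ell\beta_\ell^{-2}\ln(2m/\delta)$. The first row has no iterated logarithm, but its labeling rule is designed for parameters with $p_\ell(1-p_\ell)$ below a fixed $\varepsilon_s<\frac14$. In that case $h_*$ is bounded by a constant depending on $\varepsilon_s$. For arbitrary gaps, Proposition 10(b) shows that the term cannot be dropped.

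The gain over the second row is unbounded even for fixed $\delta$. If $h_1=m^2$ and all other $h_\ell$ equal $16$, the bound falls from order $m^2\ln m$ to order $m^2\ln\ln m$. If all $h_\ell$ equal $h$ and $\ln\ln h\ge m\ln m$, it falls by a factor of order $m$.

## 5. Conclusion and Future Work

Two tours of the regions suffice to finish the labeling task, with probability $1-\delta$, in $T(p)\ln(1/\delta)$ samples plus a uniformly controlled remainder. The function $T$ cannot be replaced by a smaller one. It is optimal in every environment among families that are optimal in expectation, and among all families when the gaps are equal.

Three questions remain open. We have not determined the best constant for an algorithm tailored to one environment with unequal gaps, which by Proposition 9 can be below $T(p)$. We do not claim that the term $H\sqrt L\ln L$ is optimal. Finally, the lower bound involving $\mathcal E$ is a worst case over the labels for given gaps, so finer bounds may hold when almost all regions have the same label.

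## References

P. M. Aronow, N. Kallus, and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

K. Balagopalan, T. N. Nguyen, Y. Zhao, and K.-S. Jun. Fixing the loose brake: Exponential-tailed stopping time in best arm identification. In *ICML*, 2025.

L. Chen and J. Li. Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. In *COLT*, 2016.

S. Chen, T. Lin, I. King, M. R. Lyu, and W. Chen. Combinatorial pure exploration of multi-armed bandits. In *NeurIPS*, 2014.

R. Degenne. On the existence of a complexity in fixed budget bandit identification. In *COLT*, 2023.

R. Degenne, W. M. Koolen, and P. Ménard. Non-asymptotic pure exploration by solving games. In *NeurIPS*, 2019.

R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35:36–72, 1964.

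R. G. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Transactions on Information Theory*, 11:3–18, 1965.

A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. In *COLT*, 2011.

A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. In *COLT*, 2016.

K. Jamieson and L. Jain. A bandit approach to multiple testing with false discovery control. In *NeurIPS*, 2018.

K. Jamieson, M. Malloy, R. Nowak, and S. Bubeck. lil'UCB: An optimal exploration algorithm for multi-armed bandits. In *COLT*, 2014.

T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 15:1091–1114, 1987.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22, 1985.

A. Lalitha and T. Javidi. Reliability of sequential hypothesis testing can be achieved by an almost-fixed-length test. arXiv:1605.04851, 2016.

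A. Locatelli, M. Gutzeit, and A. Carpentier. An optimal algorithm for the thresholding bandit problem. In *ICML*, 2016.

A. Raghavan and K. H. Johansson. Trajectory-level experimental design for fast safety parameter estimation of unknown environments by autonomous systems. 2026.

P.-A. Wang, K. Ariu, and A. Proutiere. On universally optimal algorithms for A/B testing. In *ICML*, 2024.

J. Yao, J. Zhao, and X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
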